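# On Generalized Policy Iteration with Exploration for Continuous-Time Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper studies integral generalized policy iteration (I-GPI) for the undiscounted regulation of nonlinear systems $\dot x=f(x)+Bu$ with unknown internal dynamics. The drift is smooth with linear growth, the state cost is comparable to $|x|^2$, the input cost is quadratic, and backups are exact. The optimal value function need not be differentiable. We first add white noise to the feedback gain. From any smooth supersolution, and for every update horizon, the worst-case ratio of the critic to the optimal value of the noisy problem is then majorized by a scalar damped Newton iteration. We next anneal the noise. Suppose that the system is exponentially stabilizable by smooth feedback, and that one linear feedback makes it contractive near the origin and far from it. Then annealed I-GPI computes the noise-free optimal value function on the whole state space, to relative accuracy $\varepsilon$, with $O(\log^2(1/\varepsilon))$ backups of a fixed time horizon. It needs a small initial noise and a large initial discount, but no stabilizing initial policy. Its policies stabilize the noise-free system from almost every initial state. Finally, an example shows that the exploration cannot be dropped.**

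## I. Introduction

Generalized policy iteration (GPI) alternates a greedy policy improvement with a policy evaluation that is cut off after $k$ backups [1]. Its continuous-time version, integral GPI (I-GPI), was proposed by Vrabie and Lewis [2] for nonlinear regulation. Each backup uses the cost observed over a time horizon $T$, so the internal dynamics need not be known.

For linear quadratic regulation (LQR), Lee, Chun, Park, and Choi [3] showed that I-GPI depends on $k$ and $T$ only through the *update horizon* $\gamma=kT$. They derived local stability and convergence criteria, and monotone convergence was studied further in [4]. Among the problems left open in [3] are global criteria, the role of the discount factor, and the extension to nonlinear systems.

The main obstacle in the nonlinear case is that the optimal value function has kinks where two optimal routes compete. The convergence theory of policy iteration (PI) for nonlinear regulators [5]–[8] relies on an admissible initial policy and on regularity of the limit. Adding noise is a known remedy. PI converges geometrically for nondegenerate diffusions on a finite horizon [9]. Tang, Tran, and Zhang [10] treated deterministic problems by adding a discrete viscosity $h$, and a discounted counterpart is given in [11]. The iteration error in [10] is bounded by $2^{-i}e^{C/h}$ and the bias by $C\sqrt h$, so the resulting iteration count is polynomial in $1/\varepsilon$. A Nash–Moser scheme for small viscosity is analyzed in [12] under a smallness condition on the initial residual. These constructions put diffusion in all state directions, whereas a learning controller can inject noise only through its input.

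This paper treats the undiscounted regulator with noise in the input alone, under Assumptions 1 and 2 below and with exact backups. First, at a fixed noise intensity, we bound I-GPI started from a supersolution by an explicit scalar Newton iteration (Theorem 1). The bound is global, and it involves neither the dimension, the rank of $B$, nor any derivative of the iterates. Second, we show that the noise can be halved at the price of logarithmically many backups. This yields the noise-free optimal value function in $O(\log^2(1/\varepsilon))$ backups, without an admissible initial policy (Theorem 2). Third, we prove stability and near-optimality of the computed policies, from every state with the noise on and from most states with it off. Finally, an example satisfying both assumptions shows that I-GPI without exploration can fail for every update horizon.

Several ideas are borrowed. The overall design follows path-following methods in convex programming [13]. The volume estimate in Lemma 6 adapts the entropy argument of Chaintron and Daudin [14] for vanishing viscosity; see also [15] for degenerate equations. The initial continuation in the discount factor is that of [16], [17].

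*Notations:* A prime denotes the transpose and $|\cdot|$ the Euclidean norm. $\mathcal S^p$ is the set of functions $\varphi$, smooth on $\mathbb R^n\setminus\{0\}$ and zero at $0$, with $|D^j\varphi(x)|\le C_j|x|^{p-j}$ for all $j\ge0$. Functions in $\mathcal S^1$ are Lipschitz, and those in $\mathcal S^2$ have Lipschitz gradients. We write $\Delta_BV:=\operatorname{tr}(B'D^2V\,B)$. Suprema and infima of ratios are over $x\ne0$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on the data in Assumptions 1 and 2, and may change from line to line.

## II. Related Topics on Nonlinear Regulation

### A. Value Function with Exploration

Consider the system and running cost
$$\dot x=f(x)+Bu,\qquad \ell(x,u)=q(x)+\tfrac12|u|^2,\tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. A positive definite input weight can be absorbed into $B$. A *policy* is a feedback $\mu\in\mathcal S^1$, and $\ell_\mu(x):=\ell(x,\mu(x))$.

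*Assumption 1:* $f\in\mathcal S^1$, $q\in\mathcal S^2$, and $\inf q/|x|^2>0$. Some policy $\mu^{\rm s}$, not known to the algorithm, makes (1) globally exponentially stable.

*Assumption 2:* There are matrices $K$ and $\Pi\succ0$ and radii $0<r_1<r_2$ such that
$$\Pi(Df(x)-BK)+(Df(x)-BK)'\Pi\preceq-I$$
whenever $0<|x|\le r_1$ or $|x|\ge r_2$.

Assumption 1 is in force throughout, and Assumption 2 is used only in Section IV. The latter imposes nothing on $r_1<|x|<r_2$. For instance, it holds for $f=Ax+\phi(x)$ with $(A,B)$ stabilizable and $\phi$ any smooth compactly supported function with $\phi(0)=0$ and $D\phi(0)=0$.

Exploration is a white-noise perturbation of the feedback gain with intensity $\nu\in[0,1]$:
$$dX_t=(f(X_t)+Bu_t)\,dt+\sqrt\nu\,B\,dW_t\,X_t,\tag{2}$$
where $W$ is an $m\times n$ matrix of independent Brownian motions. For a discount rate $\lambda\ge0$, let
$$V^*_{\nu,\lambda}(x):=\inf_u\ \mathbb E_x\int_0^\infty e^{-\lambda t}\ell(X_t,u_t)\,dt,$$
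the infimum being over progressively measurable, locally square-integrable inputs. The cost of a policy $\mu$ is denoted by $J_\mu$. We write $V^*_\nu:=V^*_{\nu,0}$. Our target is $V^*:=V^*_0$, the undiscounted optimal value function of (1).

### B. DP Operator & Supersolutions

For given $(\nu,\lambda)$ and a policy $\mu$, define
$$\mathscr T_\mu^tV(x):=\mathbb E_x\Big[\int_0^te^{-\lambda\tau}\ell_\mu(X_\tau)\,d\tau+e^{-\lambda t}V(X_t)\Big],$$
where $X$ solves (2) with $u=\mu(X)$. One application of $\mathscr T_\mu^T$ is a *backup*. It depends on $f$ only through the trajectories. In place of the Lyapunov and Riccati operators of LQR, we use
$$\mathcal A_\mu V:=(f+B\mu)'\nabla V+\tfrac\nu2|x|^2\Delta_BV-\lambda V,\qquad Ham_\mu(V):=\ell_\mu+\mathcal A_\mu V,$$
$$Ham(V):=q+f'\nabla V-\tfrac12|B'\nabla V|^2+\tfrac\nu2|x|^2\Delta_BV-\lambda V.$$
A superscript, as in $Ham^\nu$, indicates the intensity when needed. Direct computation gives
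$$Ham_\mu(V)=Ham(V)+\tfrac12|\mu+B'\nabla V|^2,\tag{3}$$
$$Ham_\mu((1+\theta)V)=(1+\theta)Ham_\mu(V)-\theta\ell_\mu.\tag{4}$$

The *greedy policy* of $V$ is $-B'\nabla V$. An *upper critic* is a nonnegative $V\in\mathcal S^2$ with $Ham(V)\le0$. A *viscosity supersolution* is a lower semicontinuous $\Phi$ such that $Ham(\varphi)(x)\le0$ whenever a smooth $\varphi$ touches $\Phi$ from below at $x\ne0$.

*Lemma 1:* The operators $\mathscr T^t_\mu$ form a semigroup on $\mathcal S^2$, and
$$\partial_t\mathscr T_\mu^tV=Ham_\mu(\mathscr T_\mu^tV)=e^{-\lambda t}\,\mathbb E_x\,Ham_\mu(V)(X_t).\tag{5}$$
Let $V$ be an upper critic with greedy policy $\mu$, and let $q\ge aV$. Then $\mathscr T_\mu^tV$ is an upper critic, and
$$V^*_{\nu,\lambda}\le J_\mu\le\mathscr T^t_\mu V\le V,\qquad e^{-\lambda t}\mathbb E_xV(X_t)\le e^{-at}V(x).$$

*Proof:* In the coordinates $(\log|x|,x/|x|)$, the closed-loop coefficients are bounded with all their derivatives. Hence (2) generates a flow of diffeomorphisms of $\mathbb R^n\setminus\{0\}$ whose derivatives have all moments on finite intervals [18], and the same is true of $(|X_t|/|x|)^{\pm1}$. This gives the invariance of $\mathcal S^2$. Itô's formula and the Markov property give (5). The remaining claims follow from (3), (5), and $\mathcal A_\mu V\le-q\le-aV$. ■

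*Lemma 2:*

1. $V^*_{\nu,\lambda}\ge c|x|^2$, where $c$ also depends on an upper bound for $\lambda$.
2. There are $\bar\nu>0$ and $V^{\rm s}\in\mathcal S^2$ such that, for all $\nu\le\bar\nu$ and $\lambda\ge0$, $V^{\rm s}$ is an upper critic and $J_{\mu^{\rm s}}\le V^{\rm s}\le C|x|^2$.
3. If $V^*_{\nu,\lambda}$ is locally bounded, its lower semicontinuous envelope is a viscosity supersolution.

*Proof:* For an input of finite cost, Itô's formula gives $|x|^2\le C\cdot\text{cost}+e^{-\lambda t}\mathbb E|X_t|^2$. The last term is integrable in $t$, which proves 1).

For 2), let $y_t$ be the noise-free trajectory from $x$ under $\mu^{\rm s}$. Choose $H$ with $|y_H|^2\le|x|^2/2$, and put $Y(x)=\int_0^H|y_t|^2dt\in\mathcal S^2$. Then $(f+B\mu^{\rm s})'\nabla Y\le-|x|^2/2$, so $\mathcal A_{\mu^{\rm s}}Y\le-|x|^2/4$ for small $\nu$. Take a large multiple of $Y$.

For 3), suppose that $\varphi$ touches the envelope from below at $x_0$ and $Ham(\varphi)(x_0)>0$. After subtracting $|x-x_0|^4$, we find a small ball $O$ around $x_0$ and $\delta>0$ with the following properties: $V^*_{\nu,\lambda}\ge\varphi$ and $Ham(\varphi)\ge(1+\lambda)\delta$ in $O$, and $V^*_{\nu,\lambda}\ge\varphi+\delta$ on $\partial O$. Take any input from $x\in O$, with exit time $\tau$. Its conditional cost after $\tau\wedge1$ is at least $V^*_{\nu,\lambda}(X_{\tau\wedge1})$. By Itô's formula, its total cost is therefore at least
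$$\varphi(x)+\delta\,\mathbb E\Big[(1+\lambda)\int_0^{\tau\wedge1}e^{-\lambda t}dt+e^{-\lambda\tau}1_{\{\tau\le1\}}\Big]\ge\varphi(x)+\delta.$$
This contradicts the contact at $x_0$. ■

In the sequel, $\bar\nu\le1/2$ is decreased finitely many times without further notice.

## III. Generalized Policy Iteration with Exploration

### A. Integral GPI with DP Operator

Algorithm 1 is I-GPI for the explored system (2). Its update horizons are $\gamma_i=k_iT$, with arbitrary integers $k_i\ge1$.

---
**Algorithm 1: $\mathrm{GPI}(V_0;\nu,\lambda,\epsilon)$**, for an upper critic $V_0$, $\nu>0$, and $0<\epsilon\le1$

1. Put $a=\inf q/V_0$ and $\alpha=1-e^{-aT}$. Let $s\ge2$ be the smallest integer with $3V_0\le(s+1)\nu|x|^2$.
2. For $i=0,1,\dots$
   - **Policy Improvement:** $\mu_i=-B'\nabla V_i$
   - **Policy Evaluation:** $V_{i+1}=(\mathscr T_{\mu_i}^T)^{k_i}V_i$
3. Return $V_{i+1}$ as soon as $\sup(1-V_{i+1}/V_i)\le\alpha\epsilon/(4(s+1))$.
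---

### B. Stability & Convergence at a Fixed Intensity

For $R\ge1$, define
$$d(R):=\frac{R^s-1}{(s+1)R^s-1}.$$
The next lemma is the key step. It combines the current critic and the unknown target into a barrier for the *greedy* policy.

*Lemma 3:* Let $V$ be an upper critic with greedy policy $\mu$. Assume $q\ge aV$ and $3V\le(s+1)\nu|x|^2$, with an integer $s\ge2$. If $\Phi$ is a viscosity supersolution with $\Phi\le V\le\bar R\Phi$, then for all $\gamma>0$,
$$\mathscr T_\mu^\gamma V\le\bar R\,\big[1-(1-e^{-a\gamma})\,d(\bar R)\big]\,\Phi.$$

*Proof:* Put $R=V/\Phi\in[1,\bar R]$ and $\eta=1/((s+1)\bar R^s-1)$, and define
$$w=F(V,\Phi):=(1+\eta)V-\eta V^{s+1}\Phi^{-s}.$$
The function $F$ is homogeneous of degree one, and
$$F_V=\eta(s+1)(\bar R^s-R^s)\ge0,\qquad F_\Phi=\eta sR^{s+1}>0.$$
Moreover, $F_V+F_\Phi-1=\eta P(R)$, where
$$P(R):=sR^{s+1}-(s+1)R^s+1=(R-1)^2\sum_{j=0}^{s-1}(j+1)R^j.\tag{6}$$

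*Step 1: $Ham_\mu(w)\le0$ in the viscosity sense.* First assume that $\Phi$ is smooth, and put $z=B'\nabla V$ and $z_*=B'\nabla\Phi$. The chain rule and Euler's identity give
$$\mathcal A_\mu w=F_V\mathcal A_\mu V+F_\Phi\mathcal A_\mu\Phi-\frac{\nu|x|^2}{2V}\,\eta s(s+1)R^s\,|z-Rz_*|^2.$$
By (3), $\mathcal A_\mu V\le-\ell_\mu$ and $\mathcal A_\mu\Phi\le-\ell_\mu+\frac12|z-z_*|^2$. Also $\ell_\mu\ge\frac12|z|^2$. The two leading terms of the sum in (6) give $P(R)\ge sR^{s-1}(1+\frac1{2R})(R-1)^2$. Hence
$$\frac{2\,Ham_\mu(w)}{\eta sR^{s-1}}\le R^2|z-z_*|^2-\Big(1+\frac1{2R}\Big)(R-1)^2|z|^2-3R\,|z-Rz_*|^2.$$
Now $R(z-z_*)=(R-1)z+(z-Rz_*)$. The inequality $|v_1+v_2|^2\le(1+\frac1{2R})|v_1|^2+(1+2R)|v_2|^2$, together with $1+2R\le3R$, shows that the right-hand side is nonpositive.

For general $\Phi$, let a smooth $\psi$ touch $w$ from below at $x\neq0$. Since $F_\Phi>0$, we can write $\psi=F(V,\varphi)$ near $x$, with a smooth $\varphi$ touching $\Phi$ from below. The same computation at $x$, with $\varphi$ in place of $\Phi$, gives $Ham_\mu(\psi)(x)\le0$.

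*Step 2: comparison.* Put $\bar d=d(\bar R)=\eta(\bar R^s-1)$, so that $V-w\le\bar dV$. Choose $C_\mu$ with $\mathcal A_\mu|x|^4<C_\mu|x|^4$ for $x\ne0$. For $\delta>0$, let
$$\Psi(t,x)=\mathscr T_\mu^tV(x)-\bar d\,e^{-at}V(x)-\delta e^{C_\mu t}|x|^4.$$
Suppose that $\Psi-w$ has a positive supremum $p$ on $[0,\gamma]\times\mathbb R^n$. This function is upper semicontinuous, is nonpositive at $t=0$, and is at most $C'|x|^2-\delta|x|^4$ for some $C'$. So the supremum is attained at some $t_0>0$ and $x_0\ne0$, where $\partial_t\Psi\ge0$.

Then $\Psi(t_0,\cdot)-p$ touches $w$ from below at $x_0$. By (5) and $\mathcal A_\mu V\le-aV$,
$$Ham_\mu(\Psi(t_0,\cdot)-p)(x_0)>\partial_t\Psi(t_0,x_0)+\lambda p\ge0,$$
which contradicts Step 1. Letting $\delta\to0$, we obtain
$$\mathscr T_\mu^\gamma V/\Phi\le R\,\big(1+\eta-\eta R^s+\bar d\,e^{-a\gamma}\big).$$
The derivative of the right-hand side in $R$ is $F_V+\bar de^{-a\gamma}\ge0$. Its value at $R=\bar R$ is the claimed bound. ■

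*Theorem 1:* Let $\nu>0$ and $\lambda\ge0$, and let $V_0$ be any upper critic. Consider the iterates of Algorithm 1, and put $R_i:=\sup V_i/V^*_{\nu,\lambda}$ and $e_i:=s\log R_i$. Then, for all $i\ge0$:

1. (**stability**) $V_i$ is an upper critic, and $V^*_{\nu,\lambda}\le V_{i+1}\le V_i$. If $\lambda=0$, then $\mu_i$ makes (2) mean-square exponentially stable.
2. (**global majorant**)
$$R_{i+1}\le R_i\big[1-(1-e^{-a\gamma_i})\,d(R_i)\big].\tag{7}$$
3. (**1st-order monotonicity**) $e_{i+1}\le e_i-\frac\alpha3\min\{e_i,1\}$. In particular, $R_i\to1$.
4. (**2nd-order monotonicity**) $R_{i+1}-1\le e^{-a\gamma_i}(R_i-1)+\frac{s+1}2(R_i-1)^2$.
5. (**termination**) The returned critic lies between $V^*_{\nu,\lambda}$ and $(1+\epsilon)V^*_{\nu,\lambda}$. The number of iterations is at most
$$3+\frac3\alpha\Big(s\log R_0+\log\frac6{\alpha\epsilon}\Big).\tag{8}$$

*Proof:* Part 1 follows from Lemmas 1 and 2. It also shows that the constants $a$ and $s$ remain valid for every $V_i$.

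Let $\Phi$ be the lower semicontinuous envelope of $V^*_{\nu,\lambda}$. Since $V_i$ is continuous, $\Phi\le V_i\le R_i\Phi$. Lemmas 2 and 3 then give (7). Next,
$$d(R_i)\ge\frac{1-e^{-e_i}}{s+1}\ge\frac{\min\{e_i,1\}}{2(s+1)},\tag{9}$$
and $s/(s+1)\ge2/3$. Taking logarithms in (7) proves part 3. Part 4 follows from (7), because (6) gives
$$R(1-d(R))-1=\frac{P(R)}{(s+1)R^s-1}\le\frac{s+1}2(R-1)^2.$$

For part 5, put $\delta_i=\sup(1-V_{i+1}/V_i)$. Then
$$\alpha\,d(R_i)\le1-R_{i+1}/R_i\le\delta_i\le1-1/R_i\le e_i/s.$$
By (9), passing the test implies $e_i\le\epsilon/2$, and hence $R_i\le1+\epsilon$. Conversely, the test is passed once $e_i\le\alpha\epsilon/6$. Part 3 now gives (8). ■

*Remark 1:* As $\gamma_i\to\infty$, the majorant (7), written for $1/R_i$, becomes Newton's iteration for the scalar equation $y^{-s}=1$. Part 4 is a global nonlinear counterpart of the residual inequality (36) in [3]. The power $R^s$, with $s$ of order $1/\nu$, plays the role of the exponential transformation of stochastic control [19] in a scale-invariant form.

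*Corollary 1:* Let $\lambda=0$.

1. For $0<\nu\le\bar\nu$, $V^*_\nu$ is a continuous viscosity supersolution. It lies below every viscosity supersolution $\Phi$ with $\inf\Phi/|x|^2>0$.
2. $V^*_\nu(x)\to V^*(x)$ for every $x$ as $\nu\to0$.

*Proof:* Start the iteration from $V^{\rm s}$. By Theorem 1, $V^*_\nu$ is a locally uniform limit of the $V_i$, so it is continuous, and Lemma 2 applies to it. Lemma 3, applied to the supersolution $\min\{\Phi,V^*_\nu\}$, shows that the $V_i$ also converge to this minimum. This proves 1).

For 2), take a deterministic input of finite cost for (1), and a time $H$ at which its trajectory is close to $0$. Apply this input to (2) until $H$, and use $\mu^{\rm s}$ afterwards. Gronwall's inequality gives $\limsup_{\nu\to0} V^*_\nu(x)\le V^*(x)$.

Conversely, let $X$ solve (2) under $\mu_i$. Feed the input $\mu_i(X_t)$ to (1) until time $H$, producing a trajectory $y$, and then use $\mu^{\rm s}$. Uniformly in $i$, we have $\mathbb E|X_t|^2\le Ce^{-ct}|x|^2$, and therefore $\mathbb E\sup_{t\le H}|X_t-y_t|^2\le C_H\nu|x|^2$. It follows that
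$$V^*(x)\le V_i(x)+(C_H\sqrt\nu+Ce^{-cH})|x|^2.$$
Let $i\to\infty$, then $\nu\to0$, and then $H\to\infty$. ■

## IV. Generalized Policy Iteration with Annealed Exploration

### A. The Annealed Algorithm

Since $s$ is of order $1/\nu$, the bound (8) is large when $\nu$ is small, unless $R_0-1$ is nearly of order $\nu$. Algorithm 2 maintains this condition while $\nu$ is halved. It uses the smoothing operator
$$G_rV(x):=\mathbb E\,V(x+r|x|Z),\qquad Z\sim\mathcal N(0,I),$$
which maps continuous functions bounded by $C|x|^2$ into $\mathcal S^2$. All calls of Algorithm 1 use $k_i=1$.

---
**Algorithm 2: Annealed Integral GPI**, with $\nu_j:=2^{-j}\nu_0$

1. $V\leftarrow|x|^2$ and $\lambda\leftarrow\lambda_0$.
2. While $\lambda>0$: $\;V\leftarrow\mathrm{GPI}(V;\nu_0,\lambda,1)$, $\;\lambda\leftarrow\max\{0,\lambda-\inf q/(2V)\}$, $\;V\leftarrow2V$.
3. For $j=0,1,\dots$
   - (a) $\hat V_j\leftarrow\mathrm{GPI}(V;\nu_j,0,\nu_j^4)$.
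   - (b) $\hat\mu_j\leftarrow-B'\nabla G_{\nu_j^2}\hat V_j$.
   - (c) At intensity $\nu_{j+1}$, set $V\leftarrow(1+\nu_{j+1})(\mathscr T^T_{\hat\mu_j})^k0$, where $k$ is the first integer such that
$$(1+\nu_{j+1})\,\mathbb E_x\ell_{\hat\mu_j}(X_{kT})\le\nu_{j+1}\,\ell_{\hat\mu_j}(x)\quad\text{for all }x.\tag{10}$$
---

The expectation in (10) is taken along the closed-loop trajectories that are being evaluated. Thus $f$ enters the algorithm only through trajectories. Assumption 2 is imposed for the rest of this section, and $\lambda=0$ in Sections IV-B and IV-C.

### B. Regularity of the Value Functions

*Lemma 4:* There is a constant $\kappa$ such that $D^2V^*_\nu\preceq\kappa I$ in distributions for all $0<\nu\le\bar\nu$. Moreover, $|\nabla V^*_\nu|\le C|x|$ almost everywhere, and
$$V^*_\nu\le(1+C\nu)V^*_{\nu'}\qquad(0\le\nu'\le\nu).\tag{11}$$

*Proof:* Let $V$ be any iterate started from $V^{\rm s}$, so that $c|x|^2\le V\le C|x|^2$. Let $\mu$ be its greedy policy, $X$ the closed-loop process from $x\ne0$, and $u=\mu(X)$. No constant below depends on the iterate.

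*Step 1: estimates on $X$.* By Lemma 1,
$$\mathbb E\Big[\int_t^\infty(|X_\tau|^2+|u_\tau|^2)\,d\tau\,\Big|\,\mathcal F_t\Big]\le C|X_t|^2.\tag{12}$$
For a smooth nondecreasing $\chi$, with derivatives $\dot\chi$ and $\ddot\chi$,
$$\mathcal A_\mu\chi(V)\le-\dot\chi(V)q-\tfrac12\big(\dot\chi(V)-\nu|x|^2\ddot\chi(V)\big)|\mu|^2.$$
Taking $\chi(v)=v^2$ shows that $V(X_t)^2$ is a supermartingale for small $\nu$. Hence, for every stopping time $\tau$,
$$\mathbb E\big[|X_\tau|^41_{\{\tau<\infty\}}\big]\le C|x|^4.\tag{13}$$

Put $\Omega=\{r_1/2\le|x|\le2r_2\}$ and fix $\theta>0$. Take $\chi(0)=1$ and $\dot\chi(v)=\theta_1e^{\theta_1v}\varrho(v)$, where $\theta_1=\theta/\min_\Omega q$. Here $\varrho$ is a smooth nonincreasing cutoff with bounded support that equals $1$ on $[0,\max_\Omega V^{\rm s}]$. Then $\chi$ is bounded, $\ddot\chi\le\theta_1\dot\chi$, and $\ddot\chi(V)=0$ outside a fixed ball. For $\nu$ small in terms of $\theta$, we get $\mathcal A_\mu\chi(V)\le-\theta1_\Omega\chi(V)$. Therefore
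$$\mathbb E\Big[\exp\Big(\theta\int_t^\infty1_\Omega(X_\tau)d\tau\Big)\Big|\,\mathcal F_t\Big]\le\sup\chi.\tag{14}$$

*Step 2: variational equations.* Consider $dy=A_ty\,dt+\sqrt\nu B\,dW\,y$. Assume that $A_t$ is adapted, $\|A_t\|\le C$, and $\Pi A_t+A_t'\Pi\preceq-I$ whenever $X_t\notin\Omega$. For $p\in\{4,12\}$, a fixed large $\theta$, and small $\nu$, Itô's formula shows that
$$(y_t'\Pi y_t)^{p/2}\exp\Big(ct-\theta\int_0^t1_\Omega(X_\tau)d\tau\Big)$$
is a supermartingale. The Cauchy–Schwarz inequality and (14) give, for $t\ge t_0$ and stopping times $\tau$,
$$\mathbb E[|y_t|^2\,|\,\mathcal F_{t_0}]\le Ce^{-c(t-t_0)}|y_{t_0}|^2,\qquad\mathbb E[|y_\tau|^61_{\{\tau<\infty\}}]\le C|y_0|^6.\tag{15}$$

*Step 3: second differences.* Let $|h|<r_1/2$. Start $X^\pm=X+\xi^\pm$ from $x\pm h$, with inputs $u^\pm=u-K\xi^\pm$. Do this until the first time $\tau$ at which $\max|\xi^\pm|=r_1/2$, and use $\mu^{\rm s}$ afterwards.

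Put $f_K(x)=f(x)-BKx$. Before $\tau$, each $\xi^\pm$ solves an equation as in Step 2, with $A_t$ an average of $Df_K$ over a segment within distance $r_1/2$ of $X_t$. After $\tau$, extend $A_t$ by a constant matrix satisfying the inequality in Step 2. By (15),
$$\mathbb E\int_0^\tau|\xi^\pm|^2dt\le C|h|^2,\qquad\mathbb P(\tau<\infty)\le C|h|^6.$$

The sum $\zeta=\xi^++\xi^-$ starts from $0$ and solves an equation of the same kind, with the additional drift
$$b_t=f_K(X_t+\xi_t^+)+f_K(X_t-\xi_t^+)-2f_K(X_t),\qquad|b_t|\le C|\xi^+_t|^2/|X_t|.$$
The last bound follows from Taylor's formula if $|\xi^+|\le|X|/2$, and from Lipschitz continuity otherwise. Write $\zeta_t=\int_0^t\Lambda(t,t_0)b_{t_0}dt_0$, where $\Lambda$ is the transition matrix. Conditioning on $\mathcal F_{t_0}$ and using Cauchy–Schwarz with (12) and (15), we obtain
$$\mathbb E\int_0^\tau(|X_t|+|u_t|)|\zeta_t|\,dt\le C\,\mathbb E\int_0^\tau|X_{t_0}||b_{t_0}|\,dt_0\le C|h|^2.$$

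Since $\nabla\ell$ is Lipschitz and vanishes at the origin, before $\tau$ we have
$$\ell(X^+,u^+)+\ell(X^-,u^-)-2\ell(X,u)\le C(|X|+|u|)|\zeta|+C|\xi^+|^2+C|\xi^-|^2.$$
The expected costs after $\tau$ are at most $C\,\mathbb E[(1+|X_\tau|^2)1_{\{\tau<\infty\}}]$, which is at most $C(1+|x|^2)|h|^3$ by (13). Altogether,
$$V^*_\nu(x+h)+V^*_\nu(x-h)-2V(x)\le C|h|^2+C(1+|x|^2)|h|^3.$$
Let $V\downarrow V^*_\nu$, divide by $|h|^2$, and let $h\to0$. This proves $D^2V^*_\nu\preceq\kappa I$.

*Step 4: consequences.* Since $V^*_\nu\ge0$, the Hessian bound gives $|\nabla V^*_\nu|^2\le2\kappa V^*_\nu\le C|x|^2$.

Let $\nu'>0$. If $\varphi$ touches $V^*_{\nu'}$ from below, then $D^2\varphi\preceq\kappa I$ at the contact point, so $Ham^\nu(\varphi)\le C\nu|x|^2$ there. By (3) and (4), $(1+C'\nu)V^*_{\nu'}$ is a viscosity supersolution at intensity $\nu$, for a suitable constant $C'$. The two parts of Corollary 1 give (11) for $\nu'>0$ and for $\nu'=0$, respectively. ■

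### C. Transfer of a Policy to a Lower Intensity

In this subsection, let $0<\nu\le\bar\nu$, $r=\nu^2$, and $U=V^*_\nu$. Let $V$ be continuous with $U\le V\le(1+\nu^4)U$, and put
$$\tilde U=G_rU,\qquad\mu=-B'\nabla G_rV.$$
The estimates below use only bounds that are invariant under the rescaling $f\mapsto f(\rho\,\cdot)/\rho$, $q\mapsto q(\rho\,\cdot)/\rho^2$, $U\mapsto U(\rho\,\cdot)/\rho^2$. It therefore suffices to prove them at $|x|=1$.

The first lemma bounds the Bellman residual of $\tilde U$ by the rate at which the closed loop expands volume.

*Lemma 5:* We have $c|x|^2\le\tilde U\le(1+Cr)U$, $|\nabla\tilde U|+|\mu|\le C|x|$, and $|D\mu|\le C/r$. Moreover, there is a function $\omega\ge0$ such that, for all $\nu'\in[0,\nu]$,
$$|\operatorname{div}(f+B\mu)-\omega|\le C,\qquad Ham_\mu^{\nu'}(\tilde U)\le C\nu|x|^2(1+\omega).\tag{16}$$

*Proof:* Let $|x|=1$. Write $\langle\cdot\rangle$ for the integral of a function or measure in the variable $y$ against the density of $\mathcal N(x,r^2I)$.

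By Lemma 4, the function $(x,\rho)\mapsto\mathbb E\,U(x+\rho Z)$ has first derivatives $O(1)$ at $\rho=r$. By Gaussian integration by parts, its second derivatives are $O(1/r)$. Substituting $\rho=r|x|$ gives
$$\tilde U=U+O(r),\qquad\nabla\tilde U=\langle\nabla U\rangle+O(r),\qquad D^2\tilde U=\langle D^2U\rangle+O(1)=O(1/r).$$
Differentiating the Gaussian kernel shows that $G_r(V-U)$ has gradient $O(\nu^4/r)=O(r)$ and Hessian $O(\nu^4/r^2)=O(1)$. Together with Lemma 2, this proves the first assertions.

By Lemma 4, $M:=\kappa I-D^2U$ is a positive semidefinite matrix-valued measure. Define $\omega(x)=\langle\operatorname{tr}B'MB\rangle$, with variance $r^2|x|^2$ when $|x|\ne1$. Then $\operatorname{div}(B\mu)=-\Delta_BG_rV=\omega+O(1)$, which is the first part of (16). Integration by parts also gives
$$\langle\operatorname{tr}M\rangle\le C/r,\qquad\langle|y-x|^2\operatorname{tr}M\rangle\le Cr.$$

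By Alexandrov's theorem [20], $U$ is twice differentiable almost everywhere, and its pointwise Hessian is the density of the absolutely continuous part of $D^2U$. The supersolution inequality holds at such points. Hence $Ham^0(U)\,dy\le\frac\nu2|y|^2\operatorname{tr}B'MB$ as measures, and so
$$\langle Ham^0(U)\rangle\le C\nu(1+\omega).$$
Since $f$ and $\nabla q$ are Lipschitz,
$$Ham^0(\tilde U)(x)=\langle Ham^0(U)\rangle+\tfrac12\big\langle|B'\nabla U-\langle B'\nabla U\rangle|^2\big\rangle+O(r).\tag{17}$$

To bound the variance in (17), let $b$ be a column of $B$ and $g=b'\nabla U$. The Gaussian $L^1$ Poincaré inequality [21] states that $\langle|g-\langle g\rangle|\rangle\le Cr\langle|Dg|\rangle$. It extends to functions of locally bounded variation by mollification. Here $Dg=\kappa b\,dy-Mb$, and Cauchy–Schwarz gives
$$\langle|Mb|\rangle\le\langle\operatorname{tr}M\rangle^{1/2}\langle b'Mb\rangle^{1/2}\le C\sqrt{\omega/r}.$$
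Since $|g-\langle g\rangle|\le C(1+|y-x|)$, we conclude that
$$\langle|g-\langle g\rangle|^2\rangle\le C\langle|g-\langle g\rangle|\rangle+Cr\le C(r+\sqrt{r\omega})\le C\nu(1+\omega).$$
Thus $Ham^0(\tilde U)\le C\nu(1+\omega)$. Finally, $\Delta_B\tilde U\le C$ and $|\mu+B'\nabla\tilde U|\le Cr$, so (3) gives the second part of (16). ■

The function $\omega$ can be large near a kink of $U$. However, a flow cannot expand volume rapidly for long, so the accumulated residual is small.

*Lemma 6:* At intensity $\nu/2$, the policy $\mu$ satisfies
$$J_\mu\le\big(1+C\nu\log\tfrac1\nu\big)V^*_\nu,\qquad\mathbb E_x|X_t|^2\le Ce^{-ct}|x|^2.$$

*Proof:* All processes run at intensity $\nu/2$. Since $|f+B\mu|\le C|x|$, every fixed moment of $\sup_{t\le1}(|X_t|/|X_0|)^{\pm1}$ is bounded uniformly in $\nu$. Put $\mathcal D:=\mathscr T_\mu^1\tilde U-\tilde U$. Fix $|x|=1$, and let $E$ be the ball of radius $\nu^4$ around $x$, with volume $|E|$.

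*Step 1: the average of $\mathcal D$ over $E$.* Let $X_0$ be uniform on $E$, and let $\phi$ be the time-one map of the stochastic flow. The noise in (2) is linear in the state, so Liouville's formula gives
$$\log\det D\phi(X_0)=\int_0^1\operatorname{div}(f+B\mu)(X_t)\,dt+N,$$
where $N$ is Gaussian with bounded mean and variance.

Let $\pi(y)=c_n(1+|y|)^{-n-1}$ be a probability density. Since $\phi$ is injective, a change of variables gives
$$\mathbb E[\pi(X_1)\det D\phi(X_0)]\le1/|E|.$$
By Markov's inequality, $\log(\pi(X_1)\det D\phi(X_0))$ exceeds $\log(1/|E|)+v$ with probability at most $e^{-v}$. With (16) and $\omega\ge0$, this yields
$$\Big(\mathbb E\Big[\Big(\int_0^1\omega(X_t)dt\Big)^2\Big]\Big)^{1/2}\le C\log\tfrac1\nu.$$
By (5), (16), and Cauchy–Schwarz, the average of $\mathcal D$ over $E$ is at most
$$C\nu\,\mathbb E\Big[\sup_{t\le1}|X_t|^2\Big(1+\int_0^1\omega(X_t)dt\Big)\Big]\le C\nu\log\tfrac1\nu.$$

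*Step 2: the oscillation of $\mathcal D$ on $E$.* Let $X$ be the closed-loop process from $x$. Put $\Gamma_t=\mu(X_t)X_t'/|X_t|^2$, so that $\|\Gamma_t\|\le C$ and $\Gamma_tX_t=\mu(X_t)$. For $y\in E$, let $Y$ solve (2) from $y$, with the same noise and the input $\Gamma_tY_t$. Then $X$ and $Y$ solve one equation whose Lipschitz constant is at most $C$. Hence $\mathbb E\sup_{t\le1}|X_t-Y_t|^4\le C|x-y|^4$, and the positive and negative moments of $|Y_t|$ are bounded.

Define
$$\Theta_t=\sqrt{2/\nu}\,(\Gamma_tY_t-\mu(Y_t))Y_t'/|Y_t|^2.$$
This process is bounded, and $|\Theta_t|\le C\nu^{-5/2}|X_t-Y_t|/|Y_t|$ by Lemma 5. By Girsanov's theorem, $W+\int\Theta\,dt$ is a Brownian motion on $[0,1]$ under a measure $\mathbb Q$. Under $\mathbb Q$, the process $Y$ is the closed-loop process from $y$, and
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\tfrac12\mathbb E\int_0^1|\Theta_t|^2dt\le C\nu^{-5}|x-y|^2.$$

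The functional $\Xi(Y)=\int_0^1\ell_\mu(Y_t)dt+\tilde U(Y_1)$ has a bounded second moment under both measures. The squared Hellinger distance is at most the relative entropy, so
$$|\mathbb E_{\mathbb P}\Xi(Y)-\mathbb E_{\mathbb Q}\Xi(Y)|\le C\nu^{-5/2}|x-y|.$$
Also $\mathbb E_{\mathbb P}|\Xi(X)-\Xi(Y)|\le C\nu^{-2}|x-y|$. Therefore $|\mathcal D(x)-\mathcal D(y)|\le C\nu$ on $E$. With Step 1 and rescaling,
$$\mathscr T^1_\mu\tilde U\le\tilde U+C\nu\log\tfrac1\nu\,|x|^2\quad\text{on }\mathbb R^n.$$

*Step 3: the infinite horizon.* We have $\mathscr T^1_\mu0\ge c|x|^2$. Take $\theta=C'\nu\log\frac1\nu$ with $C'$ large, and $\bar\nu$ so small that $\theta\le1$. Then
$$\mathscr T^1_\mu((1+\theta)\tilde U)=(1+\theta)\mathscr T^1_\mu\tilde U-\theta\,\mathscr T_\mu^10\le(1+\theta)\tilde U.$$
Iterating gives $J_\mu\le(1+\theta)\tilde U$. The same inequality gives $\mathbb E_x\tilde U(X_1)\le\tilde U-\frac12\mathscr T_\mu^10\le(1-c)\tilde U$. Both claims now follow from Lemma 5. ■

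### D. Stability & Convergence of the Annealed Algorithm

*Theorem 2:* Under Assumptions 1 and 2, there are $\bar\nu>0$ and $\bar\lambda>0$ such that Algorithm 2 is well defined for all $T>0$, $0<\nu_0\le\bar\nu$, and $\lambda_0\ge\bar\lambda$. For all $j\ge0$, the following hold.

1. (**convergence**) $\sup|\hat V_j/V^*-1|\le C\nu_j\log(1/\nu_j)$.
2. (**complexity**) $\hat V_j$ and $\hat\mu_j$ are obtained after at most $C_0(j+1)^2$ backups, where $C_0$ also depends on $T$, $\nu_0$, and $\lambda_0$. Hence relative accuracy $\varepsilon$ requires $O(\log^2(1/\varepsilon))$ backups.
3. (**stability with exploration**) At intensity $\nu_{j+1}$, the policy $\hat\mu_j$ is mean-square exponentially stabilizing. Its cost is at most $(1+C\nu_j\log(1/\nu_j))V^*$ at every state.
4. (**stability without exploration**) Under $\hat\mu_j$, the solution of (1) converges exponentially to $0$ from almost every initial state. For $1\le b\le1/\nu_j$ and $\rho>0$, its cost is at most $(1+Cb\nu_j)V^*$ on the shell $\{\rho\le|x|\le2\rho\}$, except on a subset of relative volume at most $e^{-b}$.

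*Proof:* We first consider lines 1 and 2. Put $\bar\lambda=\max\{1,\sup(q+2x'f)/|x|^2+\operatorname{tr}B'B\}$. Then $|x|^2$ is an upper critic for $(\nu_0,\lambda_0)$.

By Theorem 1 and Lemma 2, each call in line 2 returns an upper critic $V\le2V^*_{\nu_0,\lambda}\le C|x|^2$. So $\delta=\inf q/(2V)$ is bounded below. If $\mu$ is greedy for $V$, then (4) gives $Ham_\mu(2V)\le-q$. Lowering $\lambda$ by at most $\delta$ adds at most $2\delta V\le q$ to this residual. Hence $2V$ is an upper critic for the new discount rate, and the loop ends after finitely many rounds.

Now suppose that stage $j$ starts from an upper critic. Theorem 1 gives $V^*_{\nu_j}\le\hat V_j\le(1+\nu_j^4)V^*_{\nu_j}$, so Lemmas 5 and 6 apply to $\hat\mu_j$. Lemma 6 and (11) prove part 3.

By the decay estimate in Lemma 6, the test (10) is passed for some $k\le1+CT^{-1}\log(1/\nu_j)$. By (4) and (5), this test says exactly that the new critic $V$ satisfies $Ham_{\hat\mu_j}(V)\le0$. So $V$ is an upper critic at intensity $\nu_{j+1}$. By Lemma 6 and (11),
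$$V\le(1+\nu_{j+1})J_{\hat\mu_j}\le\big(1+C\nu_j\log\tfrac1{\nu_j}\big)V^*_{\nu_{j+1}}\le C|x|^2.$$
In the next call of Algorithm 1, we therefore have
$$\alpha\ge1-e^{-cT},\qquad s\le C/\nu_j,\qquad s\log R_0\le C\log(1/\nu_j).$$
By (8), that call uses $O(\log(1/\nu_j))$ backups. Summing over the stages proves part 2.

Lemma 6 also gives $V^*_{\nu_{l+1}}\le(1+C\nu_l\log(1/\nu_l))V^*_{\nu_l}$ for every $l$. Multiplying over $l\ge j$ and using Corollary 1, we get $V^*\le(1+C\nu_j\log(1/\nu_j))V^*_{\nu_j}$. The reverse bound is (11). This proves part 1.

For part 4, put $\nu=\nu_j$. Let $y_t=\phi_t(x)$ be the noise-free closed-loop flow, and put $I_t(x)=\int_0^t\omega(y_\tau)d\tau$. The image of a shell under $\phi_t$ lies in the ball of radius $2\rho e^{Ct}$. By Liouville's formula and (16), the average of $e^{I_t}$ over the shell is at most $Ce^{Ct}$.

Choose $C_1$ so that $\Sigma:=\sum_{l\ge1}e^{I_l-C_1l}$ has average at most $1$ on every shell, and put $\sigma=\max\{0,\log\Sigma\}$. Then $\sigma$ is finite almost everywhere, the set $\{\sigma>b\}$ has relative volume at most $e^{-b}$, and
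$$I_t\le\sigma+C_1(t+1)\qquad(t\ge0).$$
By (16) with $\nu'=0$,
$$\tfrac d{dt}\tilde U(y_t)\le-\ell_{\hat\mu_j}(y_t)+C\nu|y_t|^2(1+\omega(y_t)).$$
Both $\ell_{\hat\mu_j}$ and $\tilde U$ are comparable to $|x|^2$. For small $\bar\nu$, Gronwall's inequality gives $|y_t|^2\le Ce^{C\nu\sigma}e^{-ct}|x|^2$. Integrating the differential inequality, and using $\int_0^\infty e^{-ct}dI_t\le C(1+\sigma)$, we bound the cost by
$$\tilde U(x)+C\nu(1+\sigma)e^{C\nu\sigma}|x|^2.$$
Since $\tilde U\le(1+C\nu)V^*$ by Lemma 5 and (11), the proof is complete. ■

*Remark 2:* The two horizons have different roles. Single backups suffice while the intensity is fixed. An update horizon of order $\log(1/\nu)$ is used once per stage, in line 3(c), to produce an upper critic for the new intensity. By the semigroup property, its $k$ backups can be replaced by one backup of time horizon $kT$, as observed for LQR in [3].

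## V. Illustrative Example

Let $n=m=2$, $f=0$, $B=I$, and $q=\frac12|x|^2+L\chi(x)$. Here $\chi\ge0$ is smooth, even in $x_2$, positive at $(2,0)$, and supported in the disc of radius $1/2$ around that point. Both assumptions hold, with $\mu^{\rm s}=-x$ and $K=\Pi=I$.

Run I-GPI with $\nu=\lambda=0$ and arbitrary update horizons. Start from a multiple of $|x|^2$ that is large enough to be an upper critic. Every $V_i$ is even in $x_2$, so every $\mu_i$ leaves the $x_1$-axis invariant. By Lemma 1, the trajectory from $(3,0)$ converges to the origin along this axis. Since $\ell\ge\sqrt{2q}\,|\dot x|$,
$$V_i(3,0)\ge\int_0^3\sqrt{2q(y,0)}\,dy\qquad\text{for all }i.\tag{18}$$
The right-hand side tends to infinity with $L$. A path around the disc bounds $V^*(3,0)$ independently of $L$. Thus, for large $L$, the iteration without exploration does not converge to $V^*$.

For such $L$, the function $V^*$ is also nondifferentiable somewhere on the axis. Otherwise, symmetry and the Hamilton–Jacobi–Bellman equation $|\nabla V^*|^2=2q$ would make $V^*(3,0)$ equal to the integral in (18). Theorem 2 nevertheless gives convergence in relative error on the whole plane, including the axis.

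## VI. Concluding Remarks

We have shown that exploration through the input turns nonlinear I-GPI, started from an upper critic, into a globally convergent iteration with an explicit scalar Newton majorant. Under Assumptions 1 and 2, annealing this exploration solves the undiscounted noise-free regulator problem in $O(\log^2(1/\varepsilon))$ backups, without a stabilizing initial policy or a differentiable value function.

The bounds count exact backups over the whole state space. They do not cover sampling or function approximation errors, and the constants in Theorem 2 may be very large. Further open problems are state-dependent input matrices, the removal of Assumption 2, and whether the exponent of the logarithm can be lowered.

## References

[1] R. S. Sutton and A. G. Barto, *Reinforcement Learning: An Introduction*, MIT Press, 1998.

[2] D. Vrabie and F. L. Lewis, "Generalized policy iteration for continuous-time systems," *Proc. Int. Joint Conf. Neural Networks*, pp. 3224–3231, 2009.

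[3] J. Y. Lee, T. Y. Chun, J. B. Park, and Y. H. Choi, "On generalized policy iteration for continuous-time linear systems," *Proc. 50th IEEE Conf. Decision and Control and European Control Conf.*, 2011.

[4] J. Y. Lee, J. B. Park, and Y. H. Choi, "On integral generalized policy iteration for continuous-time linear quadratic regulations," *Automatica*, vol. 50, no. 2, 2014.

[5] G. N. Saridis and C.-S. G. Lee, "An approximation theory of optimal control for trainable manipulators," *IEEE Trans. Systems, Man, and Cybernetics*, vol. 9, no. 3, 1979.

[6] M. Abu-Khalaf and F. L. Lewis, "Nearly optimal control laws for nonlinear systems with saturating actuators using a neural network HJB approach," *Automatica*, vol. 41, no. 5, 2005.

[7] J. Lee and R. S. Sutton, "Policy iterations for reinforcement learning problems in continuous time and space: Fundamental theory and methods," *Automatica*, vol. 126, 109421, 2021.

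[8] S. Kundu and K. Kunisch, "Policy iteration for Hamilton–Jacobi–Bellman equations with control constraints," arXiv:2004.03558.

[9] B. Kerimkulov, D. Šiška, and Ł. Szpruch, "Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions," *SIAM J. Control Optim.*, vol. 58, no. 3, 2020.

[10] W. Tang, H. V. Tran, and Y. P. Zhang, "Policy iteration for the deterministic control problems: A viscosity approach," arXiv:2301.00419.

[11] N. Cho and Y. Kim, "Policy iteration for stationary discounted Hamilton–Jacobi–Bellman equations: A viscosity approach," arXiv:2604.10191.

[12] D. A. Gomes, X. Guo, Y. Kim, H. V. Tran, and Y. P. Zhang, "Newton's method and policy iterations for viscous Hamilton–Jacobi equations," arXiv:2611.15678.

[13] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[14] L.-P. Chaintron and S. Daudin, "Optimal rate of convergence in the vanishing viscosity for quadratic Hamilton–Jacobi equations," arXiv:2502.09103.

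[15] J. Qi, "Convergence rates for vanishing viscosity approximations of possibly degenerate viscous Hamilton–Jacobi equations," arXiv:2607.05186.

[16] A. Lamperski, "Computing stabilizing linear controllers via policy iteration," *Proc. 59th IEEE Conf. Decision and Control*, 2020.

[17] J. C. Perdomo, J. Umenberger, and M. Simchowitz, "Stabilizing dynamical systems via policy gradient methods," *Advances in Neural Information Processing Systems*, 2021.

[18] H. Kunita, *Stochastic Flows and Stochastic Differential Equations*, Cambridge University Press, 1990.

[19] W. H. Fleming and H. M. Soner, *Controlled Markov Processes and Viscosity Solutions*, 2nd ed., Springer, 2006.

[20] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[21] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Mathematics, vol. 1206, Springer, 1986.
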